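# Fixed point theorems on partial randomness at several temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadaki proved that a temperature $T\in(0,1)$ equals its own compression rate if the partition function $Z$, the free energy, the energy or the entropy of algorithmic information theory has a computable value at $T$. We extend this to systems of equations. Let $T_1,\dots,T_m\in(0,1)$ be distinct. Take $m$ computable analytic functions of the $T_i$ and of finitely many derivatives $Z^{(j)}(T_i)$, whose Jacobian in the latter variables has rank $m$. If their values have compression rate $0$, then the compression rate maps $\{T_1,\dots,T_m\}$ into itself and fixes at least one $T_i$. If the values are $K$-trivial, we find the prefix complexity of every $T_i$ up to an additive constant. Without the rank condition, every coordinate of an isolated solution of such equations still has a compression rate. This rate is the least possible value of the highest temperature in a system determining that coordinate, and iterating it leads to a fixed point, possibly $0$. The proofs rest on a rigidity theorem, which also gives an inequality of Schanuel type for $Z$.

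*Key words:* fixed point theorem, partial randomness, compression rate, Chaitin $\Omega$ number, thermodynamic quantities, algebraic independence

## 1 Introduction

Algorithmic information theory (AIT) measures the information in a string $s$ by its program-size complexity $H(s)$. The compression rate $\rho(\alpha)$ of a real $\alpha$ is the limiting complexity per bit of its binary expansion.

Tadaki [8, 9] attached to AIT a partition function $Z(T)$, a free energy $F(T)$, an energy $E(T)$, an entropy $S(T)$ and a specific heat $C(T)$. He showed in [9] that $\rho(T)=T$ whenever $T\in(0,1)$ and $Z(T)$ is computable. The main theorems of [10] give this conclusion for $F$, $E$ and $S$. Each of these results concerns one monotone function of one temperature.

In this paper we treat finite systems of computable analytic equations in several temperatures from $(0,1)$, in the values of $Z$ and its derivatives there, and in auxiliary unknowns. The equations may contain constants of compression rate $0$. We obtain three results.

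1. If $m$ equations in $m$ distinct temperatures constrain the values of $Z$ and its derivatives independently, then $\rho$ maps these temperatures among themselves and fixes one of them (Theorem 4.2).
2. On the field of coordinates of isolated solutions, $\rho$ is everywhere defined and satisfies $\rho\circ\rho\le\rho$. Every orbit ends in a fixed point, possibly $0$, and we characterize the fixed points in this field (Theorem 4.5).
3. At any $m$ distinct temperatures, at most $m$ equations with independent gradients can hold (Theorem 4.6).

For example, let two bodies at temperatures $0<T_2<T_1<1$ have computable total energy and computable total entropy. Then $\rho(T_1)=\rho(T_2)=T_1$ (Theorem 6.2).

The case $m=1$ already weakens the hypothesis of [10]. The conclusions of its main theorems hold when the value is $K$-trivial, and $\rho(T)=T$ holds when the value has compression rate $0$. Theorem 6.4 shows in what sense these two hypotheses are optimal.

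Sections 2 and 3 contain the notation and the earlier results. In Section 4 we state the main results and prove the general theorems behind them. Section 5 derives the main results from those theorems. Section 6 gives applications and examines sharpness.

## 2 Preliminaries

### 2.1 Basic notation

We write $\log$ for $\log_2$. For a real $\alpha$, the string $\alpha{\upharpoonright}n$ consists of the first $n$ bits of the expansion of $\alpha-\lfloor\alpha\rfloor$ that has infinitely many zeros. For a finite, possibly empty, tuple $y$ of reals, $y{\upharpoonright}n$ consists of $n$ and the strings $y_l{\upharpoonright}n$. The notation $u_k\asymp v_k$ means that $u_k/v_k$ lies between two positive constants for all large $k$.

A function is *computable analytic at* $w\in\mathbb R^N$ if it is real analytic near, and computable [15] on, a closed rational box having $w$ in its interior. A function $G$ is *$y$-effective at* $w$ if $G=\tilde G(y,\cdot)$ near $w$, where $\tilde G$ is computable analytic at $(y,w)$. It is then $y$-effective at all nearby points.

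Such functions are closed under ring operations, composition, and division by a function that is nonzero at $w$. They are also closed under partial differentiation, since on a smaller box a bound on the second derivatives makes the difference quotients converge at a known rate.

### 2.2 Algorithmic information theory

Fix an optimal prefix-free computer $U$ and a recursive enumeration $p_1,p_2,\dots$ of its domain without repetitions. Let $H(s)$ be the least length of a $U$-program for $s$, and let $H(s\mid t)$ be the conditional version. We use two standard theorems [3, 4, 5].

- *Coding theorem.* If $\mu\colon\mathbb N^+\to(0,\infty)$ is computable and summable, then $H(i)\le-\log\mu(i)+O(1)$.
- *Symmetry of information.* $H(s,t)=H(s)+H(t\mid s,H(s))+O(1)$.

The second gives
$$H(\alpha{\upharpoonright}n\mid n,H(n))=H(\alpha{\upharpoonright}n)-H(n)+O(1).\tag{1}$$

### 2.3 Partial randomness

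Following [8], a real $\alpha$ is

- *weakly Chaitin $T$-random* if $H(\alpha{\upharpoonright}n)\ge Tn-O(1)$;
- *Chaitin $T$-random* if $H(\alpha{\upharpoonright}n)-Tn\to\infty$;
- *$T$-compressible* if $H(\alpha{\upharpoonright}n)\le Tn+o(n)$.

We put $\rho(\alpha)=\lim_n H(\alpha{\upharpoonright}n)/n$ when the limit exists. The $0$-compressible reals form an uncountable field. A real is *$K$-trivial* if $H(\alpha{\upharpoonright}n)\le H(n)+O(1)$. All computable reals are $K$-trivial, and so are some noncomputable ones [4].

For a tuple $y$, define
$$\delta_y(n)=\sum_l\ \max_{i\le n}H(y_l{\upharpoonright}i\mid i,H(i)).$$
By (1), $\delta_y(n)=o(n)$ exactly when all $y_l$ are $0$-compressible, and $\delta_y$ is bounded exactly when all $y_l$ are $K$-trivial. Follow a shortest program for $n$ by conditional programs for $\alpha{\upharpoonright}n$ and for each $y_l{\upharpoonright}n$. By (1), this gives
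$$H(\alpha{\upharpoonright}n,\,y{\upharpoonright}n)\le H(\alpha{\upharpoonright}n)+\delta_y(n)+O(1).\tag{2}$$

## 3 The previous results

For $T\in(0,1)$ let
$$Z_k(T)=\sum_{i\le k}2^{-|p_i|/T},\qquad Z(T)=\lim_{k\to\infty}Z_k(T).$$
The function $Z$ is a power series in $2^{-1/T}$ with radius of convergence at least $1/2$. It is therefore analytic on $(0,1)$, and $0<Z<1$ there. The other quantities of [9] are
$$F=-T\log Z,\qquad E=\frac{T^2Z'}{Z\ln2},\qquad S=\frac ET+\log Z,\qquad C=E'.\tag{3}$$
They satisfy $F'=-S<0$ and $S'=C/T>0$ on $(0,1)$ [10, Theorem 4.4].

**Theorem 3.1** (Tadaki [9, 10]). *Let $T\in(0,1)$. If $Z(T)$ or $F(T)$ is computable, then $T$ is weakly Chaitin $T$-random. If $E(T)$ or $S(T)$ is computable, then $T$ is Chaitin $T$-random. In all four cases $T$ is $T$-compressible.*

Section 6 of [10] excludes the simultaneous computability of $Z,F$, of $Z,E,S$, and of $F,E,S$. The dependence of these conditions on $U$ is studied in [11], and [13] is a monograph on the subject.

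For computable $T<1$, Tadaki [8] found the compression rates of $Z(T)$ and its derivatives. Calude, Hay and Stephan [2] obtained the sharp estimate $H(Z(T){\upharpoonright}n)=Tn+O(1)$ for such $T$. We know of no earlier fixed point theorem for coupled temperatures.

## 4 The main results

**Definition 4.1** (expressions and relations). Let $0\le m\le r$, and let $a=(T_1,\dots,T_m,a_{m+1},\dots,a_r)\in\mathbb R^r$, where the *temperatures* $T_i\in(0,1)$ are distinct. For a tuple $f=(f_1,\dots,f_m)$ of analytic functions on $(0,1)$ and for $x$ near $a$, put
$$Jf(x)=(x,z),\qquad z_{ij}=f_i^{(j)}(x_i)\quad(1\le i\le m,\ j\ge0).$$
We abbreviate $(Z,\dots,Z)$ to $Z$, do likewise for $Z_k$, and put $P=JZ(a)$.

An *expression at $a$ over $y$* is a function $G$ of $x$ and finitely many $z_{ij}$ that is $y$-effective at $P$. It is a *relation* if $G(P)=0$. We write $G[f](x)=G(Jf(x))$. ∎

By (3), the quantities $Z,F,E,S,C$ are expressions without parameters. The highest derivatives of $Z$ in them have orders $0,0,1,1,2$, respectively. In each case the partial derivative in that highest variable is nonzero.

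**Theorem 4.2** (fixed point theorem at several temperatures). *Let $m\ge1$, and let $Q_1,\dots,Q_m$ be expressions without parameters at $a=(T_1,\dots,T_m)$. Suppose that the matrix $(\partial Q_l/\partial z_{ij})(P)$, with rows indexed by $l$, has rank $m$. Suppose also that the values $y_l=Q_l(P)$ are $0$-compressible. Then there are a map $\sigma$ of $\{1,\dots,m\}$ into itself and integers $j_i\ge0$ such that, for each $i$,*
$$H(T_i{\upharpoonright}n)=T_{\sigma(i)}\,(n+j_i\log n)+O(1+\delta_y(n)),\qquad T_{\sigma(\sigma(i))}\le T_{\sigma(i)}.$$
*In particular $\rho(T_i)=T_{\sigma(i)}$, and $\rho(T_i)=T_i$ for at least one $i$.*

**Corollary 4.3** (one temperature). *Let $T\in(0,1)$. In each of the following cases,*
$$H(T{\upharpoonright}n)=T(n+j\log n)+O(1+\delta_y(n)),$$
*and hence $\rho(T)=T$.*

*(i) The real $y$ is $Z(T)$, $F(T)$, $E(T)$, $S(T)$ or $C(T)$, and it is $0$-compressible. Here $j=0,0,1,1,2$, respectively.*

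*(ii) The tuple $y$ consists of $0$-compressible reals, and there is a relation $G$ at $T$ over $y$ for which the germ of $z\mapsto G(T,z)$ is not zero. Here $j$ is some nonnegative integer.*

The error is $O(1)$ for $K$-trivial $y$, so (i) contains Theorem 3.1.

**Definition 4.4.** A real $\alpha$ is *determined over $y$ by the temperatures $T_1,\dots,T_m$* if it is a coordinate of a point $a$, as in Definition 4.1, that is an isolated solution of
$$G_1[Z](x)=\dots=G_s[Z](x)=0$$
for some expressions $G_l$ at $a$ over $y$. We allow $m=0$. Let $\mathbb K_y$ be the set of reals determined over $y$ by some temperatures. ∎

Two systems can be joined, with temperatures of equal value identified, and the solution stays isolated. An auxiliary unknown with value in $(0,1)$ can also be made a temperature. It follows that $\mathbb K_y$ is a field containing the computable reals. It is closed under $\exp$, under $Z,F,E,S,C$ on $(0,1)$, and under the inverses of $Z,F,E,S$.

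**Theorem 4.5** (compression rate as the least necessary temperature). *Let $y$ consist of $0$-compressible reals, and let $\alpha$ be determined over $y$ by $T_1,\dots,T_m$. Then $\tau=\rho(\alpha)$ exists and lies in $\{0,T_1,\dots,T_m\}$. Moreover:*

*(i) If $\tau>0$, then $H(\alpha{\upharpoonright}n)=\tau(n+j\log n)+O(1+\delta_y(n))$ for some integer $j\ge0$.*

*(ii) The number $\tau$ is the least value of $\max\Theta$ over all sets $\Theta$ of temperatures that determine $\alpha$ over $y$, where $\max\emptyset=0$.*

*(iii) We have $\rho(\tau)\le\tau$, and the iterate $\rho^{m+1}(\alpha)$ is a fixed point of $\rho$, possibly $0$.*

Thus a temperature $T\in\mathbb K_y$ is a fixed point if and only if it can be determined by temperatures $\le T$ but not by temperatures $<T$.

**Theorem 4.6** (independence). *Let $T_1,\dots,T_m\in(0,1)$ be any distinct reals, and put $a=(T_1,\dots,T_m)$.*

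*(i) Let $G_1,\dots,G_s$ be relations at $a$ over a tuple of $0$-compressible reals. If their gradients in $(x,z)$ are linearly independent at $P$, then the gradients of $G_1[Z],\dots,G_s[Z]$ are linearly independent at $a$. In particular $s\le m$.*

*(ii) For each $d\ge0$, the numbers $T_i$ and $Z^{(j)}(T_i)$, with $1\le i\le m$ and $0\le j\le d$, have transcendence degree at least $m(d+1)$ over the field of $0$-compressible reals.*

Inequalities like (ii) were studied for generic functions by Zilber [18] and Le Gal [6], and for Liouville functions by Wilkie [17]. Here the inequality comes from the complexity of the halting problem.

Our method is to replace $Z$ by $Z_k$ in a system and measure how far the solution moves. The displacement is governed by certain derivations $V_{ij}$. The idea that a speed of convergence behaves like a derivation is due to Miller [7], building on Barmpalias and Lewis-Pye [1].

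With several temperatures a difficulty appears: a second-order effect at a high temperature could outweigh a first-order effect at a low one. Theorem 4.12 shows that this never happens.

For the rest of this section, $y$ is a tuple of $0$-compressible reals and all expressions are over $y$. Put
$$\lambda_k=\min_{i>k}|p_i|,\qquad R_k=Z-Z_k.$$
The sequence $\lambda_k$ is nondecreasing and tends to infinity. The next proof uses a familiar way of counting late elements of an enumeration; compare [14].

**Lemma 4.7.** *(i) $\lambda_k\le H(k)+O(1)$.*

*(ii) For each $j\ge0$ and each compact interval $I\subset(0,1)$, we have $R_k^{(j)}(t)\asymp\lambda_k^j2^{-\lambda_k/t}$ uniformly for $t\in I$.*

*Proof.* (i) From $k$ we compute the first string $s$ outside $\{U(p_1),\dots,U(p_k)\}$. Then $\lambda_k\le H(s)\le H(k)+O(1)$.

(ii) For an integer $c\ge0$, call $i$ *$c$-marked* if $2^c$ divides the number of $i'\le i$ with $|p_{i'}|=|p_i|$. Define
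$$\mu(i)=\sum_{c\,:\ i\text{ is }c\text{-marked}}(c+1)^{-2}\,2^{c-|p_i|}.$$
At most a fraction $2^{-c}$ of the programs of any given length have $c$-marked indices. Hence $\sum_i\mu(i)<2$ by Kraft's inequality. By the coding theorem, every $c$-marked $i$ satisfies
$$H(i)\le|p_i|-c+2\log(c+1)+O(1).$$

Let $N$ be the number of $i>k$ with $|p_i|=\lambda_k+e$. If $N>0$, choose $c$ with $2^c\le N<2^{c+1}$. One of these indices $i$ is $c$-marked, so (i) gives
$$\lambda_k\le\lambda_i\le\lambda_k+e-c+2\log(c+1)+O(1).$$
Thus $c=O(e+1)$, and then $N=O((e+1)^22^e)$, uniformly in $k$ and $e$.

For large $l$, the $j$th derivative of $2^{-l/t}$ is positive and of order $l^j2^{-l/t}$, uniformly on $I$. One term of $R_k^{(j)}$ therefore gives the lower bound. The whole sum is at most a constant times
$$\lambda_k^j\,2^{-\lambda_k/t}\sum_{e\ge0}(e+1)^{j+2}\,2^{-e(1/t-1)},$$
and the last series is bounded on $I$. ∎

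Call a sequence $(\alpha_k)$ *$y$-accessible* if there are constants $c,k_0,n_0$ and an algorithm with the following property. For $k\ge k_0$ and $n\ge n_0$, it computes from $k$ and $y{\upharpoonright}n$ a rational within $c2^{-n}$ of $\alpha_k$.

In the next theorem, the lower bound adapts the proof of [10, Theorem 4.7]. The upper bound uses the fact, due to Chaitin and Tadaki, that the last program of length at most $L$ to halt has complexity $L+O(1)$; see [12, Theorem 2.1].

**Theorem 4.8.** *Let $\alpha\in\mathbb R$, $\tau\in(0,1)$, and let $j\ge0$ be an integer. Suppose that $(\alpha_k)$ and $(\tau_k)$ are $y$-accessible and that*
$$|\alpha-\alpha_k|\asymp\lambda_k^j2^{-\lambda_k/\tau},\qquad|\tau-\tau_k|=O(1/\lambda_k).$$
*Then $H(\alpha{\upharpoonright}n)=\tau(n+j\log n)+O(1+\delta_y(n))$.*

*Proof.* Enlarge $k_0$ so that both estimates hold for $k\ge k_0$, and let $n$ be large.

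*Lower bound.* Given $\alpha{\upharpoonright}n$ and $y{\upharpoonright}n$, search for $k\ge k_0$ such that the computed approximation to $\alpha_k$ is within $(c+2)2^{-n}$ of $\lfloor\alpha\rfloor+0.(\alpha{\upharpoonright}n)$. The search ends because $\alpha_k\to\alpha$.

The index found satisfies $\lambda_k^j2^{-\lambda_k/\tau}=O(2^{-n})$, that is, $\lambda_k\ge\tau(n+j\log\lambda_k)-O(1)$. This gives first $\lambda_k\ge\tau n-O(1)$, and then $\lambda_k\ge\tau(n+j\log n)-O(1)$. On the other hand, Lemma 4.7(i) and (2) give
$$\lambda_k\le H(k)+O(1)\le H(\alpha{\upharpoonright}n)+\delta_y(n)+O(1).$$

*Upper bound.* Put $L=\lceil\tau(n+j\log n)\rceil$. Since $n$ is large, $L\le n$ and $H(i)\le L$ for all $i\le n$. Let $k$ be the last index with $|p_k|\le L$. The map $p_i\mapsto i$ is a prefix-free computer, so
$$L<\lambda_k\le H(k)+O(1)\le|p_k|+O(1).$$
Hence $L-|p_k|=O(1)$. Also $|\alpha-\alpha_k|=O(L^j2^{-L/\tau})=O(2^{-n})$. We describe $\alpha{\upharpoonright}n$ in three parts.

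1. Give $p_k$ and the bounded number $L-|p_k|$. These determine $k$ and $L$. They also determine $H(i)$ for each $i\le n$, since a shortest program for $i$ occurs among $p_1,\dots,p_k$.
2. Give conditional programs for $y{\upharpoonright}L$ from $(L,H(L))$, of total length at most $\delta_y(n)$. Using $\tau_k$, we can now compute a rational $t=\tau+O(1/L)$. Since $n=L/t-j\log L+O(1)$, a bounded number of further bits determines $n$.
3. Give conditional programs for $y{\upharpoonright}n$ from $(n,H(n))$, again of total length at most $\delta_y(n)$. We can now compute $\alpha_k$, and hence $\alpha$, to within $O(2^{-n})$. A bounded number of further bits determines $\alpha{\upharpoonright}n$.

Each part is self-delimiting given the earlier ones. Therefore $H(\alpha{\upharpoonright}n)\le L+2\delta_y(n)+O(1)$. ∎

We turn to systems of equations. For $1\le\nu\le r$ define the total derivative
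$$D_\nu G=\frac{\partial G}{\partial x_\nu}+\sum_jz_{\nu,j+1}\frac{\partial G}{\partial z_{\nu j}},$$
omitting the sum when $\nu>m$. It is an expression, and $\partial(G[f])/\partial x_\nu=(D_\nu G)[f]$. Let $DG$ be the row $(D_1G,\dots,D_rG)$. For a column $\Phi$ of expressions, $D\Phi$ is the matrix with rows $D\Phi_l$.

A *regular system at $a$* is a column $\Phi$ of $r$ relations with $D\Phi(P)$ invertible. The point $a$ is then an isolated solution of $\Phi[Z]=0$. The next lemma gives a converse. It is an analytic form of Wilkie's desingularization argument [16].

**Lemma 4.9.** *Choose relations $\Phi_1,\dots,\Phi_q$ at $a$ such that the rows $D\Phi_l(P)$ are linearly independent and $q$ is as large as possible. Let $M$ be the germ at $a$ of the manifold $\{x:\Phi[Z](x)=0\}$. Then $G[Z]$ vanishes on $M$ for every relation $G$.*

*In particular, if $a$ is an isolated solution of some system, then there is a regular system at $a$.*

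*Proof.* Choose a set $X$ of $q$ columns on which $D\Phi(P)$ is invertible. For $\nu\notin X$, Cramer's rule gives expressions $c_{\nu l}$ such that
$$\tilde D_\nu=D_\nu-\sum_{l\in X}c_{\nu l}D_l$$
annihilates $\Phi_1,\dots,\Phi_q$. The $x_\nu$ with $\nu\notin X$ are analytic coordinates on $M$. In these coordinates, the derivative of $G[Z]|_M$ with respect to $x_\nu$ is $(\tilde D_\nu G)[Z]|_M$.

If $G$ is a relation, maximality of $q$ puts $DG(P)$ in the row space of $D\Phi(P)$. Hence $\tilde D_\nu G$ is again a relation. By induction, all Taylor coefficients of $G[Z]|_M$ at $a$ vanish, so $G[Z]|_M=0$.

If $a$ is an isolated solution of a system, it follows that $M$ is a point, and so $q=r$. ∎

Now fix a regular system $\Phi$ at $a$, and number the temperatures so that $T_1>\dots>T_m$. For an expression $G$ define
$$V_{ij}G=\frac{\partial G}{\partial z_{ij}}-DG\,(D\Phi)^{-1}\frac{\partial\Phi}{\partial z_{ij}}.\tag{4}$$
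These are expressions, and all but finitely many are identically zero. If some $V_{ij}G(P)$ is nonzero, the *leading pair* of $G$ is found by taking the least such $i$, and then the greatest such $j$ for that $i$.

Fix a compact interval $I\subset(0,1)$ with all $T_i$ in its interior, and let $\|\cdot\|_d$ be the $C^d$ norm on $I$. A *ball* is a set of the form
$$\mathcal N=\{(f_1,\dots,f_m):\ \text{each }f_i\text{ is analytic on }(0,1)\text{ and }\|f_i-Z\|_d<\varepsilon\}.$$
Note that the $m$ copies of $Z$ are perturbed independently. "Near $Z$" means on some ball.

Rational polynomials are dense for each norm $\|\cdot\|_d$. Lemma 4.7(ii) gives $\|R_k\|_d=O(2^{-\lambda_k})$, so each ball contains $Z_k$ for all large $k$.

**Lemma 4.10.** *Let finitely many expressions $G$ be given. There are a ball $\mathcal N$ and a closed cube $B$ centered at $a$, with its first $m$ sides disjoint and interior to $I$, such that the following hold.*

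*(i) For $f\in\mathcal N$, the equation $\Phi[f](x)=0$ has exactly one solution $x(f)$ in $B$, and it is interior to $B$. At $Jf(x(f))$, the functions $\Phi$ and $G$ are $y$-effective and $D\Phi$ is invertible.*

*(ii) The functions $x(f)$ and $\widehat G(f)=G[f](x(f))$ are Lipschitz on $\mathcal N$ and analytic along each segment in $\mathcal N$. Along such a segment,*
$$\frac d{d\theta}\widehat G(f+\theta v)=\sum_{i,j}\widehat{V_{ij}G}(f+\theta v)\;v_i^{(j)}\bigl(x_i(f+\theta v)\bigr).\tag{5}$$

*(iii) The sequences $x_\nu(Z_k)$ and $\widehat G(Z_k)$ are $y$-accessible.*

*Proof.* Write $\Phi=\tilde\Phi(y,\cdot)$ and $G=\tilde G(y,\cdot)$. Take $d$ larger than every order of derivative occurring in them. Choose an invertible rational matrix $A$ close to $D\Phi(P)^{-1}$, and consider the map
$$x\longmapsto x-A\,\tilde\Phi(y',Jf(x)).\tag{6}$$
If $B$, $\varepsilon$ and $|y'-y|$ are small, its derivative has norm at most $1/2$ on $B$ for the maximum norm. All arguments then lie inside the boxes on which $\tilde\Phi$ and $\tilde G$ are computable and analytic.

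Decrease $\varepsilon$ and $|y'-y|$ until (6) moves $a$ by less than half the radius of $B$. Then (6) is a contraction of $B$ into its interior. This proves (i) and shows that the fixed point is Lipschitz in $(y',f)$.

Analyticity along segments follows from the analytic implicit function theorem. Differentiating $\Phi[f+\theta v](x)=0$ gives
$$D\Phi\cdot\frac{dx}{d\theta}=-\sum_{i,j}\frac{\partial\Phi}{\partial z_{ij}}\,v_i^{(j)}(x_i).$$
The chain rule now gives (5).

For (iii), take $f=Z_k$, and let $y'$ be the rational approximation to $y$ given by $y{\upharpoonright}n$. Iterating (6) computes its fixed point to any precision, uniformly in $k$ and $y'$. We can then evaluate $\tilde G$ at the corresponding point. Using $y'$ in place of $y$ causes an error $O(2^{-n})$, uniformly in $k$. ∎

We shall use two consequences of this lemma.

*Continuation.* If $\widehat G$ vanishes near $Z$, then it vanishes on all of $\mathcal N$, by analyticity along segments starting at $Z$.

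*Freezing.* Let $f^*\in\mathcal N$, where each $f_i^*$ is either $Z$ or a rational polynomial. For each polynomial component, substitute $(f_i^*)^{(j)}(x_i)$ for $z_{ij}$. This turns $\Phi$ into a regular system at $x(f^*)$, in which those $x_i$ are auxiliary unknowns and no longer temperatures. The substitution commutes with the $D_\nu$ and with the remaining $V_{ij}$. By uniqueness in $B$, the new function $\widehat G$ is locally a restriction of the old one.

**Theorem 4.11.** *Let $G$ have leading pair $(i,j)$. Suppose that $\widehat{V_{i'j'}G}$ vanishes near $Z$ for all $i'<i$ and all $j'$. Then $\alpha=G(P)$ satisfies*
$$H(\alpha{\upharpoonright}n)=T_i(n+j\log n)+O(1+\delta_y(n)).\tag{7}$$

*Proof.* Apply Lemma 4.10 to $G$ and to the finitely many nonzero $V_{i'j'}G$. For large $k$, put $\alpha_k=\widehat G(Z_k)$ and $f_\theta=Z_k+\theta R_k$. By (5),
$$\alpha-\alpha_k=\int_0^1\sum_{i',j'}\widehat{V_{i'j'}G}(f_\theta)\,R_k^{(j')}\bigl(x_{i'}(f_\theta)\bigr)\,d\theta .$$
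The Lipschitz bounds give, uniformly for $\theta\in[0,1]$,
$$x(f_\theta)=a+O(2^{-\lambda_k}),\qquad\widehat{V_{i'j'}G}(f_\theta)=V_{i'j'}G(P)+O(2^{-\lambda_k}).$$
The first estimate and Lemma 4.7(ii) imply
$$R_k^{(j')}\bigl(x_{i'}(f_\theta)\bigr)\asymp\lambda_k^{j'}2^{-\lambda_k/T_{i'}}.$$

Thus the term $(i,j)$ of the integrand has constant sign and has order $\lambda_k^j2^{-\lambda_k/T_i}$. Every other term is negligible in comparison:

- terms with $i'<i$ are zero by hypothesis;
- terms with $i'=i$ and $j'>j$ have coefficient $O(2^{-\lambda_k})$;
- terms with $i'=i$ and $j'<j$ contain a smaller power of $\lambda_k$;
- terms with $i'>i$ decay exponentially faster, since $T_{i'}<T_i$.

Hence $|\alpha-\alpha_k|\asymp\lambda_k^j2^{-\lambda_k/T_i}$. Apply Theorem 4.8 with $\tau=T_i$ and $\tau_k=x_i(Z_k)$. ∎

**Theorem 4.12** (rigidity). *Let $\Phi$ be a regular system at $a$, and let $G$ be any relation at $a$. Then $\widehat G$ vanishes near $Z$.*

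*Proof.* We use induction on the number $m$ of temperatures, for all $r$ at once. If $m=0$, there is nothing to perturb and the claim is $G(P)=0$. Let $m\ge1$, and take $\mathcal N$ from Lemma 4.10.

*Step 1: each $V_{1j}$ maps relations to relations.* Suppose that a relation $G_0$ has $V_{1j}G_0(P)\ne0$ for some $j$. Its leading pair then has first component $1$, so the additional hypothesis of Theorem 4.11 is empty. Since $\delta_y(n)=o(n)$, that theorem gives $\rho(G_0(P))=T_1>0$. This is impossible, because $G_0(P)=0$.

*Step 2: $\widehat G(f_1,Z,\dots,Z)=0$ whenever $\|f_1-Z\|_d<\varepsilon$.* Let $g$ be a rational polynomial with $\|g\|_d<\varepsilon$. By Step 1, the operator
$$V_g=\sum_jg^{(j)}(x_1)\,V_{1j}$$
maps relations to relations. Repeated use of (5) near $\theta=0$ gives
$$\frac{d^l}{d\theta^l}\widehat G(Z+\theta g,Z,\dots,Z)\Big|_{\theta=0}=(V_g^{\,l}G)(P)=0\qquad(l\ge0).$$
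By analyticity, $\widehat G(Z+g,Z,\dots,Z)=0$. The claim follows from the density of rational polynomials and the continuity of $\widehat G$.

*Step 3: the other temperatures.* Let $f_1$ be a rational polynomial with $\|f_1-Z\|_d<\varepsilon$, and freeze the first component at $f_1$. We obtain a regular system with $m-1$ temperatures. By Step 2, $G$ becomes a relation at its solution.

By the induction hypothesis, $\widehat G(f_1,f_2,\dots,f_m)=0$ for $(f_2,\dots,f_m)$ near $Z$. Analyticity along segments extends this to all $f_2,\dots,f_m$ with $(f_1,\dots,f_m)\in\mathcal N$. The polynomials $f_1$ are dense, so $\widehat G=0$ on $\mathcal N$. ∎

If $G$ has leading pair $(i,j)$, then $V_{i'j'}G$ is a relation for every $i'<i$. By Theorem 4.12, the additional hypothesis of Theorem 4.11 is therefore automatic. **Thus (7) holds for every expression that has a leading pair.**

## 5 The proofs of the main results

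### 5.1 The proof of Theorem 4.5

Let $\alpha$ be the coordinate $a_\nu$ of an isolated solution $a$. By Lemma 4.9 there is a regular system at $a$. Put $G=x_\nu$, and choose a ball $\mathcal N$ as in Lemma 4.10 for $G$ and the $V_{ij}G$. By Theorem 4.12 and continuation,
$$V_{ij}G(P)=0\quad\Longrightarrow\quad\widehat{V_{ij}G}=0\ \text{ on }\mathcal N.\tag{8}$$

*Case 1: $G$ has no leading pair.* By (5) and (8), $\widehat G$ is constant on $\mathcal N$. Hence $\alpha=\widehat G(Z_k)$ for a fixed large $k$. Lemma 4.10(iii) gives
$$H(\alpha{\upharpoonright}n)\le H(n)+\delta_y(n)+O(1),$$
so $\rho(\alpha)=0$. Freezing all components shows that $\alpha$ is determined by the empty set of temperatures.

*Case 2: $G$ has leading pair $(i,j)$.* Then (7) holds, so $\rho(\alpha)=T_i$.

This proves (i) and the assertion $\rho(\alpha)\in\{0,T_1,\dots,T_m\}$. It applies to every system determining $\alpha$. Hence $\rho(\alpha)\le\max\Theta$ for each set $\Theta$ in (ii).

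To complete (ii), we must attain this bound in Case 2. Choose rational polynomials $g_1,\dots,g_{i-1}$ close to $Z$, and put
$$f^*=(g_1,\dots,g_{i-1},Z,\dots,Z),\qquad a'=x(f^*).$$
By (5) and (8), $\widehat G$ is constant on the segment from $Z$ to $f^*$, so $a'_\nu=\alpha$. By continuity we may also assume that $\widehat{V_{ij}G}(f^*)\ne0$.

Freezing gives a regular system at $a'$ with temperatures $a'_i>\dots>a'_m$. In this system the leading pair of $x_\nu$ belongs to the highest temperature $a'_i$. By (7), $\rho(\alpha)=a'_i$. So $\alpha$ is determined by a set of temperatures with maximum $\tau$, which proves (ii).

In Case 2 the number $\tau=a'_i$ is itself a coordinate of $a'$. It is therefore determined by temperatures $\le\tau$, and so $\rho(\tau)\le\tau$. In Case 1 this inequality is trivial.

Finally, each $T_i$ is a coordinate of $a$, so $\rho$ maps $\{0,T_1,\dots,T_m\}$ into itself. The sequence $\rho(\alpha),\rho^2(\alpha),\dots$ is nonincreasing in this set of $m+1$ elements. It is constant once two consecutive terms agree, and hence from $\rho^{m+1}(\alpha)$ on. This proves (iii). ∎

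### 5.2 The proof of Theorem 4.6

(i) Let $y$ be the tuple of parameters. Take $\Phi=(\Phi_1,\dots,\Phi_q)$, $X$ and $M$ from Lemma 4.9 and its proof. We claim that every relation $G$ vanishes, near $P$, on the set $\{\Phi=0\}$ in the space of the variables $(x,z)$.

For $c=(c_\nu)_{\nu\notin X}$ near $(T_\nu)_{\nu\notin X}$, consider the square system
$$\Phi[f](x)=0,\qquad x_\nu=c_\nu\quad(\nu\notin X).\tag{9}$$
Its Jacobian in $x$ is invertible at $f=Z$, $x=a$. Apply the contraction argument of Lemma 4.10 with $c$ as an additional parameter. It gives a ball $\mathcal N$, a cube $B$ and a neighborhood $\Gamma$ of $(T_\nu)_{\nu\notin X}$ such that (9) has a unique solution $x(f,c)\in B$ for $(f,c)\in\mathcal N\times\Gamma$. This solution is continuous in $(f,c)$ and analytic along segments in $f$.

The point $x(Z,c)$ lies on $M$. After shrinking $\Gamma$, Lemma 4.9 gives $G[Z](x(Z,c))=0$ for all $c\in\Gamma$. For rational $c$, the equations (9) form a regular system over $y$ at $x(Z,c)$, and $G$ is a relation there. Theorem 4.12 and continuation yield
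$$G[f](x(f,c))=0\qquad(f\in\mathcal N).\tag{10}$$
By continuity, (10) holds for every $c\in\Gamma$.

Let $d_0$ bound the orders of the derivatives in $\Phi$ and $G$. Given $(x,z)$ near $P$ with $\Phi(x,z)=0$, put
$$f_i(t)=Z(t)+\sum_{j\le d_0}\bigl(z_{ij}-Z^{(j)}(x_i)\bigr)\frac{(t-x_i)^j}{j!},\qquad c=(x_\nu)_{\nu\notin X}.$$
Then $f\in\mathcal N$, and $Jf(x)$ agrees with $(x,z)$ up to order $d_0$. By uniqueness $x=x(f,c)$, so (10) gives $G(x,z)=0$. This proves the claim.

Now let $G$ be the column $(G_1,\dots,G_s)$, and let $K$ be the Jacobian at $a$ of $x\mapsto JZ(x)$, restricted to the variables in use. At $P$ we have $D\Phi=(\nabla\Phi)K$ and $DG=(\nabla G)K$. In particular $\nabla\Phi$ has rank $q$, so $\{\Phi=0\}$ is a manifold near $P$.

By the claim, $\nabla G=A\,\nabla\Phi$ at $P$ for some $s\times q$ matrix $A$, which must have rank $s$. The rows of $D\Phi$ are independent, so $DG=A\,D\Phi$ has rank $s$ as well. This is (i).

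(ii) Choose a transcendence basis among the $m(d+2)$ listed numbers, and let $s$ of them remain. Each remaining number has a minimal polynomial over the field generated by the basis. Clearing denominators gives $s$ polynomial relations with $0$-compressible coefficients.

Their Jacobian in the $s$ remaining variables is diagonal with nonzero entries. By (i), $s\le m$. Hence the basis has at least $m(d+1)$ elements. ∎

### 5.3 The proofs of Theorem 4.2 and Corollary 4.3

Under the hypotheses of Theorem 4.2, the expressions $\Phi_l=Q_l-y_l$ are $m$ relations over $y$ with independent gradients. By Theorem 4.6(i), they form a regular system. By (4), the matrix with rows indexed by $\nu$ and entries $V_{ij}x_\nu$ is
$$-(D\Phi)^{-1}\,\frac{\partial\Phi}{\partial z}.\tag{11}$$
It has rank $m$ at $P$, so none of its $m$ rows is zero. Thus every $x_\nu$ has a leading pair, and (7) gives the complexity formula.

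The inequality $T_{\sigma(\sigma(i))}\le T_{\sigma(i)}$ is Theorem 4.5(iii). If $i$ minimizes $T_{\sigma(i)}$, then equality must hold, and $T_{\sigma(i)}$ is a fixed point. This proves Theorem 4.2.

For $m=1$, the same argument applies to any relation $\Phi$ with $\partial\Phi/\partial z_{1j}(P)\ne0$ for some $j$. By (11), the leading pair of $x_1$ is $(1,j)$ for the greatest such $j$. Corollary 4.3(i) now follows from (3).

For (ii), choose a partial derivative of $G$ in the variables $z$ that is nonzero at $P$ and has least total order. This order is positive, since $G(P)=0$. Omitting one differentiation gives a relation $\Phi$ of the required kind. ∎

## 6 Some properties of the sufficient conditions

We first strengthen the incompatibility results of [10, Section 6].

**Theorem 6.1.** *For each $T\in(0,1)$, at most one of $T$, $Z(T)$, $F(T)$, $E(T)$, $S(T)$, $C(T)$ is $0$-compressible.*

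*Proof.* By (3), the expressions $T,Z,E,C$ are local coordinates on the space of $(x_1,z_{10},z_{11},z_{12})$. In these coordinates,
$$dF=-\log Z\,dT-\frac{T}{Z\ln2}\,dZ,\qquad dS=-\frac E{T^2}\,dT+\frac{dZ}{Z\ln2}+\frac{dE}T.$$
All displayed coefficients are nonzero, so any two of the six differentials are independent. Two $0$-compressible values would give two independent relations at one temperature. This contradicts Theorem 4.6(i). ∎

Formula (11) allows us to find the fixed point in a concrete system.

**Theorem 6.2** (two bodies). *Let $0<T_2<T_1<1$. If $E(T_1)+E(T_2)$ and $S(T_1)+S(T_2)$ are $K$-trivial, then*
$$H(T_1{\upharpoonright}n)=T_1(n+\log n)+O(1),\qquad H(T_2{\upharpoonright}n)=T_1n+O(1).$$
*The pairs for which both sums are rational are dense in the region $0<T_2<T_1<1$.*

*Proof.* Let $\Phi$ consist of the two sums minus their values, and let $w_i$ be the column $(1,1/T_i)$. The $i$th column of $D\Phi(P)$ is $C(T_i)w_i$. So the system is regular, and the density statement follows from the inverse function theorem.

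By (3), $\partial\Phi/\partial z_{11}$ is a nonzero multiple of $w_1$ at $P$. By (11), $V_{11}x_1(P)\ne0$ and $V_{11}x_2(P)=0$.

The column $\partial\Phi/\partial z_{10}$ at $P$ is a multiple of $w_1$ plus $(0,1/(Z(T_1)\ln2))$. It is not a multiple of $w_1$, so $V_{10}x_2(P)\ne0$.

No higher derivative occurs in $\Phi$. The leading pairs of $x_1$ and $x_2$ are therefore $(1,1)$ and $(1,0)$, and (7) applies. ∎

Next we show that the inequality in Theorem 4.2 is the only restriction on $\sigma$. When $T_1>\dots>T_m$, it reads $\sigma(\sigma(i))\ge\sigma(i)$.

**Theorem 6.3.** *Let $\sigma$ map $\{1,\dots,m\}$ into itself, with $\sigma(\sigma(i))\ge\sigma(i)$ for all $i$. Then $\sigma$ arises in Theorem 4.2 for some $T_1>\dots>T_m$ and some $Q_1,\dots,Q_m$ with rational values.*

*Proof.* Put $Q_i=z_{i0}$ if $\sigma(i)=i$, and $Q_i=x_i-z_{\sigma(i),i}$ otherwise. These expressions involve distinct $z$-variables, so the rank condition holds.

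Every orbit of $\sigma$ reaches a fixed point, and we use induction on the number of steps needed. Fix disjoint open intervals $I_1>\dots>I_m$ in $(0,1)$. If $\sigma(i)=i$, choose $T_i\in I_i$ with $Z(T_i)$ rational. Otherwise choose $T_i\in I_i$ with $T_i-Z^{(i)}(T_{\sigma(i)})$ rational.

We claim that $x_i$ has leading pair $(i,0)$ in the first case and $(\sigma(i),i)$ in the second. By (4), $V_{lj}Q_i=0$ for all $l,j$. In the first case this shows that $V_{lj}x_i(P)\ne0$ exactly for $(l,j)=(i,0)$. In the second case, with $s=\sigma(i)$, it gives
$$V_{lj}x_i(P)=\mathbf 1_{(l,j)=(s,i)}+Z^{(i+1)}(T_s)\,V_{lj}x_s(P).$$
By induction, the leading pair of $x_s$ either is $(s,0)$ or has first component $\sigma(s)>s$. Since $i\ge1$, the leading pair of $x_i$ is $(s,i)$. Now apply (7). ∎

Finally we examine the hypotheses on the value in Corollary 4.3, for the free energy. Bounded $\delta_y$ gives weak Chaitin $T$-randomness, but no unbounded nondecreasing recursive bound on $\delta_y$ does. Likewise, $0$-compressibility gives $\rho(T)=T$, but $\varepsilon$-compressibility with $\varepsilon>0$ does not.

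**Theorem 6.4.** *Let $h\colon\mathbb N\to\mathbb N$ be recursive, nondecreasing and unbounded, and put $b(n)=\lfloor h(n)/2\rfloor$. There is $T\in(0,1)$ such that $y=F(T)$ satisfies $\delta_y(n)\le h(n)+O(1)$, while*
$$H\bigl(T{\upharpoonright}(n+b(n))\bigr)\le T\,\bigl(n+b(n)/2\bigr)\quad\text{for infinitely many }n.$$
*Thus $T$ is not weakly Chaitin $T$-random. If $h(n)=\lfloor\varepsilon n\rfloor$ for a rational $\varepsilon>0$, then $F(T)$ is $\varepsilon$-compressible and $\liminf_nH(T{\upharpoonright}n)/n<T$.*

*Proof.* The function $F$ is bi-Lipschitz on $\Delta_0=[1/4,3/4]$. We construct nested closed intervals $\Delta_s$ and interior points $t_s\in\Delta_s$ for which $u_s=F(t_s)$ is a dyadic rational. Start with any such $t_0$. All $O$-constants below are independent of $s$.

Given $t_s$, Corollary 4.3 provides $c_s$ with $H(t_s{\upharpoonright}n)\le t_sn+c_s$ for all $n$. For a large integer $w$, let $n=n_s$ be least with $h(n)\ge w$, and let $b=b(n)$. Then $H(n)=O(\log b)$.

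Let $\Delta_{s+1}$ be the closed middle third of the interval of reals whose expansions begin with $(t_s{\upharpoonright}n)0^b$. Choose $t_{s+1}$ in its interior so that $u_{s+1}$ is a multiple of $2^{-n-b-c}$, where $c$ depends only on $F$. Since $|u_{s+1}-u_s|=O(2^{-n})$,
$$H(u_{s+1})\le H(u_s)+b+O(\log b).$$
Taking $w$ large, we ensure that
$$H(u_{s+1})\le h(n_s),\qquad\Delta_{s+1}\subset\Delta_s,\qquad b/8\ge c_s+s,$$
and that the $n_s$ increase.

Let $T$ be the common point of the $\Delta_s$. Then $|T-t_s|\le2^{-n_s}$. For $n=n_s$ and large $s$,
$$H\bigl(T{\upharpoonright}(n+b)\bigr)\le H(t_s{\upharpoonright}n)+O(1)\le Tn+c_s+O(1)\le T(n+b/2).$$

If $n_s\le i<n_{s+1}$, then $|y-u_{s+1}|=O(2^{-n_{s+1}})=O(2^{-i})$. Hence
$$H(y{\upharpoonright}i\mid i,H(i))\le H(u_{s+1})+O(1)\le h(i)+O(1).$$
This gives the bound on $\delta_y$. The remaining assertions follow from these two bounds and (1). ∎
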